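# The Shape of the DBSCAN Cluster Count in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nir, Tenenbaum and Shamir observed that the number $k(\varepsilon)$ of DBSCAN clusters is nearly unimodal in the radius, and proposed to run DBSCAN at the peak. Their experiments are high-dimensional, while their proof of unimodality is one-dimensional. We determine the curve for $N$ independent points with independent coordinates of kurtosis $\kappa>1$, for every fixed $MinPts=m\ge2$. When the effective dimension is much larger than $\log N$, the count grows as a power of $N$ whose exponent is an explicit concave function of the rescaled squared radius. The peak is sublinear:
$$\max_\varepsilon k(\varepsilon)=N^{\frac{4m}{4m+(m-1)(\kappa-1)}+o(1)} .$$
The exponent is $2m/(3m-1)$ for Gaussians and $5m/(6m-1)$ for the cube. When the effective dimension is much larger than $\log^3N$, the random curve divided by its height converges uniformly to a Gaussian bell, whose center, width and height we compute. At the peak almost every point is noise.

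## 1 Introduction

DBSCAN [1] has two parameters, the radius $\varepsilon$ and the threshold $MinPts$. The radius is the harder one to choose. Nir, Tenenbaum and Shamir [2] found that on real embeddings, of dimension 256 to 2,048, the cluster count $k(\varepsilon)$ essentially rises to a single peak and then falls. They locate the maximizer $\varepsilon^*$ by ternary search, and report that $k(\varepsilon^*)$ is close to the number of classes.

To interpret such a peak, one needs to know what happens when there are no classes. *What curve does a single high-dimensional cloud produce, and how high is its peak?*

In fixed dimension the height is proportional to $N$. We show that high dimension changes the power of $N$. Points slightly closer to the mean than the rest acquire many neighbors and form one large cluster. This cluster begins to absorb the small ones while nearly all the data is still noise. The balance between creation and absorption is set by the fourth moment of the coordinates.

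Our contributions are:

- The growth exponent of $k(\varepsilon)$ at every radius, with the thresholds beyond which the count is exactly $0$ or $1$ (Theorem 1).
- Uniform convergence of the random curve to a Gaussian bell, with exact constants, for every fixed $MinPts$ (Theorem 2).
- Consequences for radius search: the clustering found at the peak, the effect of subsampling, and the smallest difference in scale that splits the peak in two (Section 5).

## 2 Related work

**The Cluster Count as a Function of the Radius:** For uniform points on an interval and $MinPts=2$, the expected count is shown in [2] to be unimodal, with maximum about $N/4$. For the cube, with $MinPts$ proportional to $N$, that paper shows that the count is $0$ or $1$ outside a range of radii whose endpoints differ by a factor of about $\sqrt D$. It does not describe the curve inside this range.

Component counts of random geometric graphs have been studied in depth in fixed dimension [3,4]. There, at constant mean degree, each feasible small component occurs order $N$ times. The statistical theory of DBSCAN [5,6] also fixes the dimension, and lets $MinPts$ grow in order to estimate level sets.

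**Distances in High Dimension:** Newman, Rinott and Tversky [7] and Newman and Rinott [8] showed that nearest-neighbor counts can degenerate in high dimension because of fluctuations in the norms of the points. This effect is now called hubness [9]. The splitting of a squared distance into two norm terms and an inner product, which is our starting point, comes from this literature.

The same splitting underlies work on the largest interpoint distance [10,12] and on the associated Gaussian field [11]. As in [12], we pass to Gaussian variables through an inequality of Zaitsev. Our connectivity proof uses the standard device of exposing the sample in two rounds.

These works concern either fixed dimension, or neighbor counts and extreme distances. We know of no earlier result giving the height or the shape of $k(\varepsilon)$ when the dimension grows.

## 3 Preliminaries

**Definition 1 (Clusters).** Two distinct points are *neighbors* if their Euclidean distance is at most $\varepsilon$. Write $m=MinPts\ge2$ and $n=m-1$. A point is *core* if it has at least $n$ neighbors. A *cluster* is a connected component of the graph on the core points, together with its neighbors. Points in no cluster are *noise*, and $k(\varepsilon)$ is the number of clusters.

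**Definition 2 (Data Model).** Let $Z$ be bounded or Gaussian, with mean $0$, variance $1$ and $\kappa=EZ^4>1$. The dataset consists of $N$ independent copies of $(w_1Z_1,\dots,w_DZ_D)$, where the $Z_k$ are independent copies of $Z$. Set
$$T=\sum_k w_k^2,\qquad V=\Big(\sum_kw_k^4\Big)^{1/2},\qquad D_{\rm eff}=\frac{V^2}{\max_kw_k^4}.$$

Equal weights give $D_{\rm eff}=D$. Up to an isometry, the model includes the uniform distribution on the cube ($\kappa=9/5$). It also includes every Gaussian distribution ($\kappa=3$), for which $D_{\rm eff}=\operatorname{tr}(\Sigma^2)/\|\Sigma\|^2$, where $\Sigma$ is the covariance.

We fix $m$ and the law of $Z$, and let $D$ and the weights depend on $N$. **Throughout, we assume $D_{\rm eff}/\log N\to\infty$.** "W.h.p." means with probability tending to $1$, and $c,C$ denote positive constants that may change between lines.

Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. Define $\ell,\rho,\sigma>0$ by
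$$\bar\Phi(\ell)=\frac1N,\qquad \rho^2=\frac{\kappa-1}{\kappa+3},\qquad \sigma^2=1-\rho^2 .$$
Thus $\ell^2\sim2\log N$ and $e^{-\ell^2/2}\sim\sqrt{2\pi}\,\ell/N$.

**Definition 3 (Centrality and Radius Scale).** The *centrality* of a point is $\xi(x)=(T-|x|^2)/(V\sqrt{\kappa-1})$. We parametrize the radius by $u$, or by $a=u/\ell$, through
$$\varepsilon^2=2T-V\sqrt{\kappa+3}\,(\ell+\rho u). \tag{1}$$

Larger $u$ means a smaller radius. Since $T/V\ge\sqrt{D_{\rm eff}}\gg\ell$, every fixed $a$ corresponds to a positive radius for large $N$. In Section 4 and the appendix, the proofs rescale the data so that $V=1$. Then $x$ and $x'$ are neighbors exactly when
$$\rho\,\xi(x)+\rho\,\xi(x')+\sigma\langle x,x'\rangle\ \ge\ \ell+\rho u. \tag{2}$$
We call this graph $G(u)$.

Fix a constant $A$, sufficiently large in terms of $m$ and $\kappa$. A random vector is *$\eta$-Gaussian* if it can be coupled with a standard Gaussian vector so that their distance exceeds $\eta$ with probability at most $N^{-A}$. The following lemma is proved in the appendix.

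**Lemma 1.** *For large $N$, the following hold with $\eta=C\ell^2/\sqrt{D_{\rm eff}}=o(\ell)$.*

1. *For $r\le2m$ independent points, the vector of all $\xi(x_i)$ and all $\langle x_i,x_j\rangle$, $i<j$, is $\eta$-Gaussian.*
2. *There is a property of tuples of points, called regularity, that passes to subtuples and holds for the dataset with probability at least $1-N^{-A}$. For every fixed regular $(x_1,\dots,x_j)$ with $j\le4$ and a fresh random point $Y$, the vector $(\xi(Y),\langle x_1,Y\rangle,\dots,\langle x_j,Y\rangle)$ is $\eta$-Gaussian.*

In particular, the probability $p_u(x)$ that a fresh point is a neighbor of a regular point $x$ satisfies
$$\bar\Phi\big(\ell-\rho(\xi(x)-u)+\eta\big)-N^{-A}\le p_u(x)\le\bar\Phi\big(\ell-\rho(\xi(x)-u)-\eta\big)+N^{-A}. \tag{3}$$
So $u$ is approximately the centrality at which a point expects one neighbor.

**Definition 4 (Low and High Points).** Let $v=(4\eta+12\ell^{-1}\log\ell)/\rho=o(\ell)$. A point is *low* if $\xi(x)\le u+v$, and *high* otherwise. A subgraph is low if all its vertices are.

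## 4 The Unimodality Property in High Dimension

The curve is governed by the function
$$\gamma(a)=\begin{cases}1-a^2-\dfrac{n(\rho-a)^2}{\sigma^2},& a\le\rho,\\[2mm] 1-a^2,&\rho\le a\le n\rho,\\[1mm] m-\dfrac{n(1+\rho a)^2}{1+n\rho^2},&a\ge n\rho.\end{cases}$$
The values and derivatives of the pieces agree at the junctions, so $\gamma$ is strictly concave. Denote its two zeros by $a_-<a_+$, and note that $a_->-1$. Its maximizer and maximum are
$$a_*=\frac{n\rho}{m-\rho^2}\in(0,\rho),\qquad \gamma_*=\frac{m\sigma^2}{m-\rho^2}=\frac{4m}{4m+(m-1)(\kappa-1)} .$$

We first count small subgraphs, and show that for $a<\rho$ all high points lie in one cluster. Theorem 1 then identifies $\gamma$ as the exponent of $k$. Theorem 2 refines this near the peak, where almost every cluster is a star on $m$ points. Unless stated otherwise, a *star* has a center and $n$ leaves, and need not be an induced subgraph.

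### 4.1 Small Subgraphs and the Main Cluster

**Lemma 2.** *Uniformly for $a\in[-2,a_++1]$, each count below has expectation $N^{F+o(1)}$ in $G(u)$.*

1. *For $a\le\rho$, the low copies of a graph with $r\le2m$ vertices, $e$ edges and no isolated vertex have $F=r(1-a^2)-e(1-\rho a)^2/\sigma^2$. For a tree this equals $1-a^2-(r-1)(\rho-a)^2/\sigma^2$.*
2. *Stars with $j\in\{1,n\}$ leaves and a low center have $F=f_j(a)$. Here $f_j(a)=1-a^2$ for $a\le j\rho$, and $f_j(a)=j+1-j(1+\rho a)^2/(1+j\rho^2)\ge 1-a^2$ otherwise.*
3. *Low stars have $F=\gamma(a)$.*
4. *For $a\ge0$, high points have $F=1-a^2$.*

*Moving the threshold in (2), or the threshold between low and high, by at most $\delta\ell$ changes $F$ by $O(\delta)$. Moreover, w.h.p. each count is at most $N^{F+o(1)}$ simultaneously for all these $a$.*

*Proof.* Write $\xi(x_i)=\alpha_i\ell$ and $\langle x_i,x_j\rangle=\beta_{ij}\ell$. Up to a translation by $o(1)$, each event says that $(\alpha,\beta)$ lies in a polyhedron with nonempty interior. An edge imposes $\rho(\alpha_i+\alpha_j)+\sigma\beta_{ij}\ge1+\rho a$, and a low vertex imposes $\alpha_i\le a$.

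By Lemma 1 and the Gaussian tail estimate, the probability is $N^{-\min(|\alpha|^2+|\beta|^2)+o(1)}$, with the minimum taken over the polyhedron. These minima are bounded in terms of $m$ and $\kappa$, so the error $N^{-A}$ is negligible. Moving the thresholds translates the polyhedron by $O(\delta)$, which changes the minimum by $O(\delta)$. Part 4 is immediate, and we compute the other three minima.

For part 1, eliminating $\beta$ leaves the convex function
$$\sum_i\alpha_i^2+\sigma^{-2}\sum_{\text{edges }ij}(1+\rho a-\rho\alpha_i-\rho\alpha_j)_+^2 .$$
At $\alpha=(a,\dots,a)$ its $i$th partial derivative is
$$2a-2\deg(i)\,\rho(1-\rho a)/\sigma^2\le2(a-\rho)/\sigma^2\le0.$$
Hence this point is the minimizer subject to $\alpha_i\le a$.

For part 2, fix the center $\alpha_0\le a$. Since $\rho^2+\sigma^2=1$, each leaf costs $(1+\rho a-\rho\alpha_0)^2$, attained at $\alpha_i=\rho(1+\rho a-\rho\alpha_0)$. The total $\alpha_0^2+j(1+\rho a-\rho\alpha_0)^2$ is minimized at
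$$\alpha_0=\min\Big\{a,\ \frac{j\rho(1+\rho a)}{1+j\rho^2}\Big\},$$
which equals $a$ exactly when $a\le j\rho$. This gives $f_j$.

Part 3 follows from part 1 when $a\le\rho$. When $a\ge\rho$, the minimizer in part 2 with $j=n$ has its leaves at $\rho$ or at $\alpha_0/n$. In either case they are low, so the exponent is $f_n(a)=\gamma(a)$.

For the last claim, cut the range of $u$ into $O(\ell^3)$ cells of length $\ell^{-2}$. On each cell, bound the count by using the most permissive thresholds. Then apply Markov's inequality with a factor $\ell^4$, and a union bound over cells. ∎

**Lemma 3.** *Fix $\delta>0$. W.h.p., for all $a\le\rho-\delta$, high points exist, are all core, and all belong to one cluster.*

We call this cluster the *main cluster*.

*Proof.* Call $x$ a *hub* if $\xi(x)\ge\rho\ell$. For large $N$, hubs are high throughout the stated range.

*Step 1: every high point has $m$ neighbors that are hubs.* By (2), a hub $Y$ with $\langle x,Y\rangle\ge\sigma\ell-\rho v/\sigma$ is a neighbor of $x$ at every radius at which $x$ is high. Put $t=\rho v/\sigma-\eta=o(\ell)$. For regular $x$, a fresh point is such a hub with probability at least $\bar\Phi(\rho\ell+\eta)\bar\Phi(\sigma\ell-t)-N^{-A}$. For large $N$,
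$$(\rho\ell+\eta)^2+(\sigma\ell-t)^2\le\ell^2+3\ell\eta-\sigma\ell t\le\ell^2-12\log\ell ,$$
so this probability is at least $c\ell^5/N$. Since $\ell^5\gg\log N$, a Chernoff bound shows that w.h.p. every data point has at least $m$ such hubs.

It remains to connect the hubs. We may assume that $\beta=\sigma-\rho\delta/\sigma$ is positive. Call two points *linked* if their inner product is at least $\beta\ell$. By (2), linked hubs are neighbors whenever $a\le\rho-\delta$. Put $p=N^{-\beta^2}$. By Lemma 1, uniformly over regular tuples of $j\le4$ points,
$$\Pr[Y\text{ is a hub linked to all }j\text{ points}]=N^{-\rho^2+o(1)}p^{\,j}. \tag{4}$$

*Step 2: a small set of hubs reaches every point.* Choose $\lambda$ with $\beta^2<\lambda<\sigma^2$. Let $U$ be the set of hubs among the first $\lceil N^{\rho^2+\lambda}\rceil=o(N)$ points. W.h.p. $|U|=N^{\lambda+o(1)}$. By (4), a given regular point is linked to no other member of $U$ with probability at most $\exp(-N^{\lambda-\beta^2+o(1)})$. So w.h.p. every data point is linked to a member of $U$.

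*Step 3: the remaining hubs connect $U$.* Condition on the first batch, assuming that it is regular and that $|U|=N^{\lambda+o(1)}$. Fix a partition $U=P\cup Q$ with $1\le|P|\le|Q|$. For a fresh $Y$, let $M$ be zero if $Y$ is not a hub. Otherwise let $M$ be the product of its numbers of links to $P$ and to $Q$. By (4),
$$EM=N^{-\rho^2+o(1)}|P||Q|p^2,\qquad EM^2\le N^{-\rho^2+o(1)}(|P|p+|P|^2p^2)(|Q|p+|Q|^2p^2).$$
Since $|Q|p\ge1$, the Cauchy–Schwarz inequality gives
$$\Pr[M>0]\ge N^{-\rho^2-o(1)}\min(1,|P|p)\ge|P|\,N^{-\rho^2-\lambda-o(1)} .$$
The probability that $M=0$ for all the remaining points is therefore at most $\exp(-|P|N^{\sigma^2-\lambda-o(1)})$. There are at most $N^{|P|}$ partitions of each size. So w.h.p. every partition of $U$ has a hub linked to both sides. Together with Step 2, this connects all the hubs. ∎

### 4.2 The Exponent and the Shape of the Curve

**Theorem 1.** *Suppose $D_{\rm eff}/\log N\to\infty$, and fix $\delta>0$. W.h.p. the following hold for all $\varepsilon>0$ simultaneously, with $a$ given by (1):*

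1. *$k(\varepsilon)=0$ if $a\ge a_++\delta$, and $k(\varepsilon)=1$ if $a\le a_--\delta$.*
2. *$\big|\log_N\max(k(\varepsilon),1)-\max(\gamma(a),0)\big|\le\delta$.*

*In particular, $\max_\varepsilon k(\varepsilon)=N^{\gamma_*+o(1)}$, and every maximizer has $a=a_*+o(1)$.*

*Proof.* Let $\delta'\in(0,\rho)$ be small compared with $\delta$.

*Upper bound.* Suppose $a\le\rho-\delta'$. By Lemma 3, a core point outside the main cluster is low and has only low neighbors. Hence
$$1\le k\le1+\#\{\text{low stars}\}.$$
For $a\ge-2$, Lemma 2 bounds the last count by $N^{\gamma(a)+o(1)}$. In particular it is zero when $a\le a_--\delta$. For $a<-2$ there are no low points, since w.h.p. all centralities exceed $-3\ell/2$.

Suppose now that $\rho-\delta'\le a\le a_++1$. Every core point is high or is the low center of a star. So there are at most $N^{f_n(a)+o(1)}$ core points. We have $f_n=\gamma$ for $a\ge\rho$, and $f_n-\gamma=O(\delta'^2)$ on $[\rho-\delta',\rho]$. In particular there are no core points at $a=a_++\delta'$, and hence none at any smaller radius.

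*Lower bound.* Fix $a_0$ with $\gamma(a_0)\ge\delta/2$. Call a set of $m$ points a *candidate* if it carries a star in $G(a_0\ell)$ and all its centralities are at most $(a_0-2\delta')\ell$. By Lemma 2, the number $M$ of candidates has
$$EM\ge N^{\gamma(a_0)-O(\delta')-o(1)}\to\infty.$$

Let $M'$ count the candidates that are connected components of $G((a_0-\delta')\ell)$. By (3), a fresh point is adjacent in this graph to a given regular candidate with probability at most $m\bar\Phi((1+\rho\delta')\ell-\eta)+mN^{-A}=o(1/N)$. Thus $EM'\sim EM$.

Distinct components are disjoint, and disjoint sets are candidates independently. So $E[M'(M'-1)]\le(EM)^2$, and Chebyshev's inequality gives $M'\ge EM/2$ w.h.p. Each set counted by $M'$ contains its own cluster for every $a\in[a_0-\delta',a_0]$. Finitely many such intervals cover $\{a:\gamma(a)\ge\delta\}$. ∎

Theorem 1 describes the curve on a logarithmic scale. The next result describes it on the linear scale on which it is plotted in [2]. Put
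$$s=\frac1{m-\rho^2},\qquad q=\max(m-3,0),\qquad c_m=\max(2,n!).$$
Here $c_m$ is the number of automorphisms of a star. Define the center, width and height by
$$\varepsilon_N^2=2T-V\sqrt{\kappa+3}\,(1+\rho a_*)\,\ell,\qquad W_N=V\sqrt{\frac{(\kappa-1)\gamma_*}{m}},$$
$$K_N=\frac{\Gamma(n^2s)}{c_m\,\rho^m}\left(\frac{\Gamma(s+q+1)}{\sigma\, m\,s^2\,q!}\right)^{\!n}\frac{N^{\gamma_*}}{(4\pi\log N)^{(n+\gamma_*)/2}} .$$

**Theorem 2.** *If $D_{\rm eff}/\log^3N\to\infty$, then in probability*
$$\sup_{\varepsilon>0}\left|\frac{k(\varepsilon)}{K_N}-\exp\!\left(-\frac{(\varepsilon^2-\varepsilon_N^2)^2}{2W_N^2}\right)\right|\longrightarrow0 .$$

*Proof.* Now $\eta\ell\to0$, and so $\rho\ell v=12\log\ell+o(1)$. Fix a compact interval $J\subset(a_-,\rho)$ with $a_*$ in its interior. All estimates in Steps 1–4 are uniform for $a\in J$.

*Step 1: reduction to stars.* Call a low star *good* if its center has no neighbor outside the star and each leaf has at most $q$ neighbors outside the star. Let $S(u)$ be the number of good stars. We claim that w.h.p.
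$$|k-1-S(u)|\le N^{\gamma(a)-c}\qquad\text{for all }a\in J. \tag{5}$$

Consider the graph induced on the low points. Every good star, and every cluster other than the main one, lies in a component of this graph that contains a star. If such a component is not exactly a star, each of its vertices belongs to a low tree on $m+1$ vertices or to a low star with an extra edge. By Lemma 2(1), these components have at most $N^{\gamma(a)-c}$ vertices in total. This bounds their contribution to both $k$ and $S(u)$.

Now take a component that is exactly a star. Its outside neighbors are high, so they are core points of the main cluster.

- If $m=2$, both points are core. They form a separate cluster exactly when neither has an outside neighbor.
- If $m\ge3$, a leaf is core exactly when it has at least $m-2\ge1$ outside neighbors, and then it belongs to the main cluster. The center is core, and it forms a separate cluster exactly when it has no outside neighbor and no core leaf.

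In both cases the component contributes one additional cluster if the star is good, and none otherwise. This proves (5).

Cut the range of $u$ into $O(\ell^3)$ cells $[u_1,u_2]$ of length at most $\ell^{-2}$. Define $S^+$ like $S$, but take the star edges from $G(u_1)$, the outside edges from $G(u_2)$, and $u_2+v$ as the threshold for being low. Define $S^-$ by exchanging $u_1$ and $u_2$. Then $S^-\le S(u)\le S^+$ throughout the cell.

*Step 2: outside degrees are nearly Poisson.* Condition on a regular tuple of at most $2m$ points with centralities at most $u_2+v$, and let $u$ be in the cell. By (3), $Np_u(x_i)\le\ell^{13}$ for each of them. A common neighbor $Y$ of $x_i$ and $x_j$ satisfies
$$2\rho\,\xi(Y)+\sigma\langle x_i,Y\rangle+\sigma\langle x_j,Y\rangle\ge(2-o(1))\ell .$$
The Gaussian counterpart of the left side has variance $2(1+\rho^2)$. By Lemma 1, this event has probability at most $N^{-2/(1+\rho^2)+o(1)}\le N^{-1-c}$.

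The remaining points are independent, so we may apply the Poisson approximation of the multinomial distribution. The numbers of neighbors that the $x_i$ have among them are jointly within total variation distance $N^{-c}$ of independent Poisson variables with means $Np_u(x_i)$.

Write $h_j(t)=e^{-t}\sum_{i\le j}t^i/i!$, and let $q_0=0$ and $q_1=\dots=q_n=q$. By Lemma 2(3),
$$ES^\pm=\frac{N^m}{c_m}\,E\Big[\mathbf 1\{x_0,\dots,x_n\text{ form a low star with center }x_0\}\prod_{i=0}^nh_{q_i}\big(Np_u(x_i)\big)\Big]+O(N^{\gamma(a)-c}), \tag{6}$$
where each threshold is taken at the appropriate end of the cell.

*Step 3: concentration.* Expand $E[(S^\pm)^2]$ over pairs of stars. For a disjoint pair, ignoring the edges between the two stars can only increase the probability that both are counted. Apply Step 2 to their $2m$ points. The resulting expectation factorizes, so disjoint pairs contribute at most $(ES^\pm)^2+O(N^{2\gamma(a)-c})$.

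The union of an overlapping pair has a spanning tree on between $m$ and $2m-1$ low vertices. By Lemma 2(1), these pairs contribute at most $N^{\gamma(a)+o(1)}$. Since $\gamma$ is bounded away from zero on $J$, we get $\operatorname{Var}S^\pm\le N^{2\gamma(a)-c}$. Chebyshev's inequality and a union bound show that w.h.p., in every cell,
$$|S^\pm-ES^\pm|\le N^{\gamma(a)-c}. \tag{7}$$

*Step 4: the mean.* Each $h_j$ is decreasing and 1-Lipschitz. By (3) and Lemma 1, the expectation in (6) lies between $H(-\omega_0)$ and $H(\omega_0)$, up to an error $O(N^{1-A})$. Here $\omega_0=C(\eta+\ell^{-2})=o(1/\ell)$, and
$$H(\omega)=\int_{(-\infty,\,u+v+\omega]^m}\ \prod_{i=0}^n\varphi(g_i)\,h_{q_i}\!\big(N\bar\Phi(\ell-\rho(g_i-u)+\omega)\big)\prod_{i=1}^n\bar\Phi\Big(\frac{\ell+\rho(u-g_0-g_i)-\omega}{\sigma}\Big)\,dg .$$
Set
$$z=\frac{\ell-\rho u}{\sigma},\qquad b=\frac{1-\rho a}{\sigma^2},\qquad s_0=nb-\frac a\rho,\qquad s_1=\dots=s_n=b-\frac a\rho=\frac{\rho-a}{\rho\sigma^2}.$$
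Then $z=\sigma b\ell$ and $s_0\ge s_1>0$.

Substitute $g_i=u+y_i/(\rho\ell)$ and divide $H(\pm\omega_0)$ by $(\varphi(u)/(\rho\ell))^m\bar\Phi(z)^n$. To obtain a uniform limit, it suffices to consider sequences along which $a$ converges in $J$. The domain becomes $y_i\le12\log\ell+o(1)$, which exhausts $\mathbb R^m$. The integrand converges pointwise to $\prod_ie^{s_iy_i}h_{q_i}(e^{y_i})$.

For domination, log-concavity gives, for all real $t$,
$$\varphi(u+t)\le\varphi(u)e^{-ut},\qquad \bar\Phi(z-t)\le\bar\Phi(z)\,e^{t\varphi(z)/\bar\Phi(z)},$$
and $\varphi(z)/\bar\Phi(z)\sim z$. Also $N\bar\Phi(\ell-y/\ell\pm\omega_0)\ge e^y/2$ for $0\le y\le13\log\ell$ and large $N$. So the integrand is eventually bounded by the integrable function
$$C\prod_i\Big(e^{s_iy_i/2}\,\mathbf 1_{y_i<0}+e^{2s_iy_i}\,h_{q_i}(e^{y_i}/2)\,\mathbf 1_{y_i\ge0}\Big),$$
with the $s_i$ at their limiting values. Finally,
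$$\int_{\mathbb R}e^{ty}h_j(e^y)\,dy=\sum_{i\le j}\frac{\Gamma(t+i)}{i!}=\frac{\Gamma(t+j+1)}{t\,j!}\qquad(t>0).$$
Dominated convergence and $\bar\Phi(z)\sim\varphi(z)/(\sigma b\ell)$ give $ES^\pm\sim\Lambda(u)$, where
$$\Lambda(u)=B(a)\,\frac{N^m\,e^{-(mu^2+nz^2)/2}}{(\sqrt{2\pi}\,\ell)^{m+n}},\qquad B(a)=\frac{\Gamma(s_0)}{c_m\rho^m}\left(\frac{\Gamma(s_1+q+1)}{\sigma\, b\,s_1\,q!}\right)^{\!n}.$$
Since $\Lambda(u)=N^{\gamma(a)+o(1)}$, the errors in (5), (6) and (7) are negligible. Hence $\sup_{a\in J}|k/\Lambda(u)-1|\to0$ in probability.

*Step 5: the bell.* Completing the square gives
$$mu^2+nz^2=(m-\gamma_*)\ell^2+\frac m{\gamma_*}(u-a_*\ell)^2 .$$
At $a=a_*$ we have $s_1=s$, $b=ms$ and $s_0=n^2s$. Using $e^{-\ell^2/2}\sim\sqrt{2\pi}\,\ell/N$ and $2\pi\ell^2\sim4\pi\log N$, we obtain
$$\frac{\Lambda(u)}{K_N}=(1+o(1))\,\frac{B(a)}{B(a_*)}\exp\Big(-\frac{m(u-a_*\ell)^2}{2\gamma_*}\Big).$$
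By (1), $\varepsilon^2-\varepsilon_N^2=-V\sqrt{\kappa-1}\,(u-a_*\ell)$, so this exponential is the one in the statement.

Outside $J$ the exponential tends to zero uniformly. So does $k/K_N$, by Theorem 1 and the strict concavity of $\gamma$. Since $B$ is continuous, shrinking $J$ to $a_*$ finishes the proof. ∎

**Remark.** The sublinear exponent is caused by the fluctuations of the norms. Suppose that standard Gaussian points are normalized to the unit sphere, and choose $\varepsilon$ so that each cap has mass $1/N$. The expected number of $m$-point components containing a star is then at least
$$\binom Nm N^{-n}(1-m/N)^{N-m}\sim \frac{e^{-m}}{m!}\,N.$$
Thus the expected height of the peak is linear under the cosine distance, although all the original norms agree to within a factor $1+o(1)$.

## 5 Consequences for Radius Search

The ternary search of [2] presumes that the count starts at $0$, rises, falls and ends at $1$. Theorem 1 confirms this pattern in our model, at any fixed resolution in $a$. We now describe what the search finds.

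**Corollary 1 (The Clustering at the Peak).** *W.h.p., at every maximizer of $k$, the main cluster has $N^{1-a_*^2+o(1)}$ points, and all but $N^{1-a_*^2+o(1)}=o(N)$ points are noise.*

*Proof.* A maximizer has $a=a_*+o(1)$, and $0<a_*<\rho<1$. By Lemma 2(4) and binomial concentration at the thresholds $(a_*\pm\delta)\ell$, there are $N^{1-a_*^2+o(1)}$ high points. By Lemma 3 they lie in the main cluster. A low point that is not noise has a neighbor, and Lemma 2(2) with $j=1$ bounds the number of such points by $N^{1-a_*^2+o(1)}$. ∎

A tall, clean peak is therefore not by itself evidence of classes. A single Gaussian produces one, with more than $N^{2/3}$ clusters for every fixed $MinPts$. The noise fraction is a possible way to tell the difference. It tends to $1$ here, whereas the search in [2] reports about 30% to 55% on labeled data.

The estimator TSE of [2] subsamples both points and coordinates, expecting the two effects on $\varepsilon^*$ to roughly cancel. In our model, with the unscaled Euclidean distance, the two effects have different orders of magnitude.

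**Corollary 2 (Subsampling).** *Let all $w_k=1$, let $D/\log^3N\to\infty$, and fix $\alpha\in(0,1)$. Let $\varepsilon_1$ maximize the count on $\lceil\alpha N\rceil$ randomly chosen points. Let $\varepsilon_2$ maximize it when, in addition, only $\lceil\alpha D\rceil$ randomly chosen coordinates are kept. Then on the full data $k(\varepsilon_1)/\max_\varepsilon k(\varepsilon)\to1$ in probability, while $k(\varepsilon_2)=0$ w.h.p.*

*Proof.* Replacing $N$ by $\lceil\alpha N\rceil$ changes $\ell$ by $O(1/\ell)$, so it changes $\varepsilon_N^2$ by $o(W_N)$. Theorem 2 for the subsample gives $(\varepsilon_1^2-\varepsilon_N^2)/W_N\to0$ in probability. Theorem 2 for the full data then gives the first claim.

Theorem 1 for the reduced data gives $\varepsilon_2^2=(2\alpha+o(1))D$. For the full data this radius has $u\ge c\sqrt D\gg\ell$, so the count is zero. ∎

Finally, a relative difference in scale of order $D^{-1/2}$ is enough to destroy unimodality.

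**Corollary 3 (Two Groups).** *Let all $w_k=1$ and $D/\log^3N\to\infty$, and fix $h\ge0$. Take two independent datasets of $N$ points. Scale the second by $1+h/\sqrt D$, and place them farther apart than either diameter. With $t=(\varepsilon^2-\varepsilon_N^2)/W_N$, the count of their union, divided by $K_N$, converges uniformly in probability to*
$$e^{-t^2/2}+e^{-(t-\Delta)^2/2},\qquad \Delta=4h\sqrt{\frac{m}{(\kappa-1)\gamma_*}} .$$
*The limit is unimodal exactly when $\Delta\le2$. For Gaussian data this condition is $h\le1/\sqrt{3m-1}$.*

*Proof.* The two counts add until the groups touch, and from then on all counts are at most $2$. Scaling multiplies the width of the second bell by $1+o(1)$. It moves the center by $(4h+o(1))\sqrt D$, because $\varepsilon_N^2\sim2D$. Now apply Theorem 2. A sum of two equal Gaussian bells of unit variance is unimodal exactly when their centers are at most $2$ apart. ∎

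## 6 Conclusion

For a high-dimensional cloud with independent coordinates, the near-unimodality observed in [2] holds for the random curve itself and for every fixed $MinPts$. The limit is a Gaussian bell, and its height is a sublinear power of $N$ determined by $MinPts$ and the kurtosis. These statements are asymptotic. We do not claim exact unimodality at finite $N$, and we have not measured the speed of convergence.

Three questions remain open: **1.** the exponent when $D$ is proportional to $\log N$, **2.** whether the bell persists, with a corrected center and height, below dimension $\log^3N$, and **3.** the curve when $MinPts$ grows with $N$.

## 7 Appendix

### 7.1 Proof of Lemma 1

We use the following result of Zaitsev [13], in the coupling form stated in [14, (3.3)].

> Let $R$ be a random vector in $\mathbb R^d$ with covariance $\Sigma$. Suppose that $\Psi(t)=\log Ee^{\langle t,R\rangle}$ is analytic on $\{t\in\mathbb C^d:|t|<1/\tau'\}$. Suppose also that on this set $|\partial_{e}\partial_{f}^2\Psi(t)|\le\tau'|e|\langle\Sigma f,f\rangle$ for all $e,f\in\mathbb R^d$. Then for each $\lambda>0$, $R$ can be coupled with a Gaussian vector $R'$ of the same mean and covariance so that $\Pr[|R-R'|>\lambda]\le Cd^2\exp(-\lambda/(Cd^2\tau'))$, where $C$ is absolute.

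Put $\theta_k=w_k^2$ and $\tau=\max_k\theta_k=D_{\rm eff}^{-1/2}$. Then $\sum_k\theta_k^2=1$ and $\tau\ell\to0$.

It suffices to check two facts for each of the centered vectors in the lemma:

- Its covariance is $I+O(\tau\ell)$.
- Its function $\Psi$ is analytic for $|t|\le c/\tau$, with third derivatives $O(\tau)$.

Indeed, the theorem then applies with $\tau'=O(\tau)$, and $\lambda=C\tau\ell^2$ makes the failure probability at most $N^{-A}/2$. Writing $R'=\Sigma^{1/2}G$ with $G$ standard, we also have $|R'-G|\le C\tau\ell|G|\le C\tau\ell^2$ except with probability $N^{-A}/2$.

*Part 1.* The vector is $\sum_k\theta_kU_k$, where the $U_k$ are i.i.d. with entries $-(Z_{ik}^2-1)/\sqrt{\kappa-1}$ and $Z_{ik}Z_{jk}$. These entries are uncorrelated, have unit variance, and have exponential moments near the origin. So the covariance is $I$, and $\Psi(t)=\sum_k\psi(\theta_kt)$ for a fixed $\psi$ that is analytic near $0$. The third derivatives are $O(\sum_k\theta_k^3)=O(\tau)$.

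*Part 2.* Write $x_i=(w_kz_{ik})_k$. Call a tuple *regular* if all $z_{ik}$ lie in the support of $Z$ and, for all $i,i'$,
$$\Big|\sum_k\theta_k^2z_{ik}\Big|\le C_0\tau\ell,\qquad\Big|\sum_k\theta_k^2z_{ik}z_{i'k}-\mathbf 1_{i=i'}\Big|\le C_0\tau\ell .$$
We have $\sum_k\theta_k^4\le\tau^2$ and $\max_k\theta_k^2=\tau^2$. By Bernstein's inequality for sub-exponential variables, each condition fails with probability at most $2\exp(-c\min(C_0^2\ell^2,\,C_0\ell/\tau))$. For large $C_0$, a union bound over the $O(N^2)$ conditions gives total failure probability at most $N^{-A}$.

For a fixed regular tuple, $\operatorname{Var}\xi(Y)=1$, and
$$\operatorname{Cov}(\xi(Y),\langle x_i,Y\rangle)=-\frac{EZ^3}{\sqrt{\kappa-1}}\sum_k\theta_k^2z_{ik},\qquad \operatorname{Cov}(\langle x_i,Y\rangle,\langle x_{i'},Y\rangle)=\sum_k\theta_k^2z_{ik}z_{i'k}.$$
So the covariance is $I+O(\tau\ell)$. Moreover,
$$\Psi(t)=\sum_k\psi\Big(\theta_kt_0,\ \theta_k\sum_iz_{ik}t_i\Big),\qquad\psi(p_1,p_2)=\log E\exp\Big(-\frac{p_1(Z^2-1)}{\sqrt{\kappa-1}}+p_2Z\Big).$$
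If $Z$ is bounded, so are the $z_{ik}$, and the argument of Part 1 applies. If $Z$ is Gaussian, then
$$\psi(p_1,p_2)=\frac{p_1}{\sqrt2}-\frac12\log(1+\sqrt2\,p_1)+\frac{p_2^2}{2(1+\sqrt2\,p_1)} .$$
This is analytic for small $p_1$ and quadratic in $p_2$. For $|t|\le c/\tau$, the third derivatives of the $k$th term of $\Psi$ are therefore $O\big(\theta_k^3(1+\sum_iz_{ik}^2)\big)$. By regularity, their sum over $k$ is $O(\tau)$. ∎
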